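# How Loose Is the Matroid Bound on Linear Degrees of Freedom with Randomly Scaled Rows?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost-sure rank of a concatenation of matrices with randomly scaled rows depends only on the row matroids of the matrices. Optimizing over arbitrary matroids therefore gives an upper bound on the linear symmetric degrees of freedom (DoF) of topological interference management with i.i.d. time-varying channels. Naderializadeh, El Gamal and Avestimehr conjectured that this bound is tight for every topology. We disprove the conjecture and determine the exact exponent of the worst-case loss. If the bound is at least $d$, then interference avoidance achieves $d^2/e$. Conversely, for every small $d$, there is a topology whose bound is at least $d$ and in which no real linear scheme, over any number of time slots, achieves more than $O(d^2\log^2(1/d))$. A nonlinear code achieves $d$ in the same topology. The number of users in the construction is doubly exponential in $1/d$. We show that at least $\exp(d^{-1/2+o(1)})$ users are necessary, because retransmission achieves $\Omega(d^{3/2}/\log K)$ in every $K$-user topology whose bound is at least $d$.

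## I. Introduction

Suppose that each of $K$ transmitters chooses an $n\times m$ precoding matrix $B_u$, and that each receiver observes some of these matrices after their rows have been scaled by independent random gains. A receiver can decode when its own matrix adds $m$ to the rank of the others. Naderializadeh, El Gamal and Avestimehr [1] showed that these ranks are determined by the dimensions in which the column spans meet the coordinate subspaces. They proposed to treat those dimensions as variables, subject only to some elementary inequalities, and to optimize $m/n$. We call the optimum the *matroid bound*. The last remark of [1, Sec. IV] conjectures that it equals the linear symmetric DoF in every topology. In this paper we ask: how much of the matroid bound can linear precoding be guaranteed to achieve?

This is the question of how far the rank-loss condition can be pushed as a converse tool. That condition is exact for given matrices, so the relaxation loses only the requirement that matrices with the prescribed dimensions exist. The Fano matroid shows that real matrices need not exist. This alone does not settle the conjecture, since a linear scheme may use other matroids and arbitrarily many time slots.

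We show that, in the worst case and up to logarithmic factors, linear precoding achieves only the square of the bound. Interference avoidance already achieves a constant times that square.

The proof has five steps. We first express decodability through disjoint sets of time slots. We then construct a layered network in which receivers cancel interference by decoding a Reed–Muller code along lines of a finite plane. In the third step, we show that any linear scheme for this network must approximately respect the points of the plane. In the fourth, we show that real subspaces indexed by these points are almost independent along most lines, so they cannot imitate the code. A counting argument over the layers completes the converse.

Topological interference management was connected to index coding, for constant channels, by Jafar [3]. For time-varying channels, retransmission schemes were developed in [4], and the rank-loss approach in [1], [2]. Davoodi and Jafar [5] gave an information-theoretic converse based on odd cycles and characterized the topologies with half symmetric DoF. In index coding, dependence on the field produces large gaps between linear and nonlinear codes [6], [7]. The good codes there rely on interferers combining with fixed coefficients, which random scaling rules out. We know of no published topology that separates the matroid bound from the linear DoF.

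Several of our tools are borrowed. The random activation in Step 1 is a standard argument from local graph coloring; see [8]. Serving many requests by Reed–Muller decoding along lines is used in batch codes [9], and our layers resemble Zykov's graphs [10]. Step 3 adapts the spread approximations of Kupavskii and Zakharov [12], which rest on the spread lemma [11]. Step 4 uses the scaling method of Forster [13] and Barthe [14], in the way that Dvir and Hu [16] use it to extend the Sylvester–Gallai bounds of [15] to subspaces.

As an application of the same description of decodability, we convert any matroid solution of rate $d$ into a retransmission scheme of rate $\Omega(d^{3/2}/\log K)$. The quadratic loss can therefore occur only in very large networks.

## II. Problem Formulation and Main Results

A network has a set $V$ of $K$ users. Receiver $v$ hears transmitter $v$ and the transmitters in $I_v\subseteq V\setminus\{v\}$, in additive Gaussian noise. The gains are i.i.d. across links and time slots and have a density. Receivers know the gains, while transmitters know only the topology.

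A linear scheme consists of matrices $B_u\in\mathbb R^{n\times m}$ of rank $m$. Receiver $v$ observes the matrices $\Lambda_{uv}B_u$, where $\Lambda_{uv}$ is the diagonal matrix of gains. Let $M_u$ be the row matroid of $B_u$, with rank function $r_u$. By the determinant expansion in [1, Lemma 1], the rank of $[\Lambda_{uv}B_u]_{u\in I}$ almost surely equals the largest total size of disjoint sets $X_u\subseteq[n]$, $u\in I$, with $X_u$ independent in $M_u$. By the matroid union theorem [17, Ch. 42], this number is
$$
\operatorname{rk}(I)=\min_{T\subseteq[n]}\Big(n-|T|+\sum_{u\in I}r_u(T)\Big).
$$
The decodability condition of [1] is thus
$$
\operatorname{rk}(I_v\cup\{v\})=\operatorname{rk}(I_v)+m\qquad\text{for all }v\in V. \tag{1}
$$
The linear symmetric DoF, denoted $\mathrm{LDoF}$, is the supremum of $m/n$ over linear schemes satisfying (1).

**Definition 1.** A *matroid solution* of rate $m/n$ is a family $(M_u)_{u\in V}$ of rank-$m$ matroids on $[n]$ satisfying (1). The *matroid bound* $\mathrm{MB}$ is the supremum of these rates.

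The variables proposed in [1] are $\mu_u(J)=m-r_u([n]\setminus J)$. For nonnegative integers with $\mu_u(\emptyset)=0$, the constraints listed there are equivalent to the matroid rank axioms. The optimization problem is not written out in [1], so we impose the exact condition (1). Imposing only some of its consequences can only increase the bound. Clearly $\mathrm{LDoF}\le\mathrm{MB}$.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $X^c=[n]\setminus X$ for a set of slots $X$. Logarithms are to base 2 unless written $\ln$. All implied constants are absolute.

**Theorem 1.**

(a) *In every network, $\mathrm{LDoF}\ge \mathrm{MB}^2/e$, and interference avoidance suffices for this inequality.*

(b) *There are constants $C,d_0>0$ such that, for every $0<d\le d_0$, some network with at most $2^{2^{1/d}}$ users has*
$$
\mathrm{MB}\ge d,\qquad \mathrm{LDoF}\le C\,d^2\log^2(1/d).
$$
*In this network, a nonlinear code achieves symmetric DoF at least $d$.*

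Consequently, as $d\to0$,
$$
\inf\{\mathrm{LDoF}:\ \mathrm{MB}\ge d\}=d^{\,2+o(1)},
$$
where the infimum is over all networks.

A *retransmission scheme* is a linear scheme in which each transmitter, in each slot, sends one of its symbols or is silent.

**Theorem 2.** *In every $K$-user network, the supremum of the symmetric DoF of retransmission schemes is at least*
$$
\frac{\mathrm{MB}^{3/2}}{48\log(2K)}.
$$

**Example 1.** Take users $(a,b)\in[s]^2$. Receiver $(a,b)$ hears $(a,b')$ for $b'<b$, and hears $(a',b')$ for $a'\ne a$, $b'\ge b$. Every two users conflict, so interference avoidance gives $1/s^2$. Now use $s$ row slots and $s$ column slots, and let user $(a,b)$ send one symbol in row slot $a$ and column slot $b$. Its receiver learns the symbol of $(a,b')$ in column slot $b'<b$, and cancels these symbols from row slot $a$. This gives $1/(2s)$. Thus a quadratic loss is easy to exhibit for avoidance alone. Theorem 1(b) imposes it on all linear schemes.

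**Remark 1.** The converse in Theorem 1(b) uses the real field only in Lemma 4. That proof also works over $\mathbb C$, with adjoints in place of transposes.

## III. Proof of the Main Result

### A. Step 1: Witnesses and Interference Avoidance

**Lemma 1.** *Condition (1) holds at $v$ if and only if there are a set $T_v\subseteq[n]$ and pairwise disjoint subsets $Q_v$ and $E_{uv}$, $u\in I_v$, of $T_v$ such that $Q_v$ is a basis of $M_v$ and $E_{uv}$ spans $T_v$ in $M_u$.*

We call these sets a *witness*. We may, and do, shrink each $E_{uv}$ so that $|E_{uv}|=r_u(T_v)$.

*Proof.* Suppose (1) holds. Let $T_v$ attain the minimum defining $\operatorname{rk}(I_v)$. Choose disjoint independent sets $X_u$, $u\in I_v\cup\{v\}$, of total size
$$
n-|T_v|+\sum_{u\in I_v}r_u(T_v)+m.
$$
At most $n-|T_v|$ of their elements lie outside $T_v$. Also $|X_u\cap T_v|\le r_u(T_v)$ and $|X_v\cap T_v|\le m$. All these bounds must be equalities, so we can take $E_{uv}=X_u\cap T_v$ and $Q_v=X_v\cap T_v$.

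Conversely, $\bigcup_uE_{uv}$ is a basis of $T_v$ in the union of the matroids $M_u$, $u\in I_v$. Extending it to a basis of that union adds no element of $T_v$. The extension is therefore disjoint from $Q_v$, which gives "$\ge$" in (1). The reverse inequality always holds. ∎

*Proof of Theorem 1(a).* Fix a matroid solution of rate $d=m/n$, with witnesses. For $\tau\in Q_v$, put $a_\tau=|\{u\in I_v:\tau\in Q_u\}|$. Since $Q_u$ is independent in $M_u$,
$$
\sum_{\tau\in Q_v}a_\tau\le\sum_{u\in I_v}r_u(T_v)\le n-m.
$$
Use slots $(\tau,\omega)\in[n]\times[n]^V$. Call $u$ eligible in such a slot if $\tau\in Q_u$ and $\omega_u\le m$. Let $v$ transmit when it is eligible and no member of $I_v$ is. These transmissions are free of interference. By convexity, the rate of $v$ is
$$
\frac1n\sum_{\tau\in Q_v}d(1-d)^{a_\tau}\ge d^2(1-d)^{1/d-1}\ge d^2/e. \qquad ∎
$$

### B. Step 2: The Network and Its Reed–Muller Solution

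Let $k$ be the largest power of two with $32k\le1/d$. We assume throughout that $k$ is sufficiently large, and put
$$
g=k/8,\qquad q=k^6.
$$

**Points and cells.** A *point* is an element of $\mathbb F_q^2$. Fix a set of $q/2$ field elements. Points whose first coordinate is in this set are *data points*, and the others are *check points*. By a *line* we mean a non-vertical line, so each line has $q/2$ points of each kind. Partition the slopes into sets $\Sigma_1,\dots,\Sigma_g$ of size $q/g$.

A *cell* is a pair $(x,a)\in\mathbb F_q^2\times[k]$. It lies *above* $x$, and is a data or check cell according to the kind of $x$. A *word* is a function $s:\mathbb F_q^2\to[k]$, which we also identify with its graph, a set of $q^2$ cells.

**Users.** We define layers $V_1,\dots,V_g$ recursively. A *seed* of layer $j$ is any tuple
$$
(b_i,c_i,\sigma_i,h_i)_{i<j},
$$
where $b_i,c_i$ are words, $\sigma_i\in\Sigma_i$, and $h_i$ is a seed of layer $i$. The layer $V_j$ consists of all pairs of a word and a seed of layer $j$. We write $S_v$ for the graph of the word of $v$.

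Let $v\in V_j$ have word $s$ and the seed displayed above. For each $i<j$ and each line $\ell$ of slope $\sigma_i$, its *parent* $u_{i,\ell}\in V_i$ has seed $h_i$ and word
$$
x\mapsto
\begin{cases}
s(x),&x\text{ a data point of }\ell,\\
c_i(x),&x\text{ a check point of }\ell,\\
b_i(x),&x\notin\ell.
\end{cases}
$$

A data point $x$ is *clean* for $v$ if $s(x)\ne b_i(x)$ for all $i<j$. A check point $x$ is *$i$-clean* if $c_i(x)$ differs from $s(x)$, from every $b_{i'}(x)$, and from every $c_{i'}(x)$ with $i'\ne i$. Put
$$
R_v=\{(x,s(x)):x\text{ clean}\}\ \cup\ \bigcup_{i<j}\{(x,c_i(x)):x\text{ is }i\text{-clean}\}.
$$
The definitions give two facts.

- **(F1)** $S_v\cap R_v$ is the set of data cells of $R_v$.
- **(F2)** For a parent $u=u_{i,\ell}$, the set $S_u\cap R_v$ consists of the cells $(x,s(x))$ at clean points of $\ell$ and the cells $(x,c_i(x))$ at $i$-clean points of $\ell$. No other parent uses these check cells.

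Call $v$ *good* if every line has at least $q/4$ clean points and, for each $i<j$, at least $q/4$ $i$-clean points. The parents of a good user are distinct, because $u_{i,\ell}$ differs from $b_i$ somewhere on $\ell$ and nowhere else.

For uniform $v\in V_j$, each cleanliness condition fails with probability at most $2g/k=1/4$, independently across points. By Hoeffding's inequality, the fraction of bad users in each layer is at most $gq^2e^{-q/16}\le k^{-2}$.

**Links.** Let $K_0=\sum_j|V_j|$, and take $N=k^4K_0$ copies of these users. A bad receiver hears no interferer. A good receiver $v$ hears

1. its parents in its own copy, and
2. every transmitter $u$, in any copy, with $S_u\cap R_v=\emptyset$.

If $\alpha_j$ is the logarithm of the number of seeds of layer $j$, then $\alpha_{j+1}\le2\alpha_j+3q^2\log k$. Hence the network has at most $2^{2^k}$ users.

**Lemma 2.** *This network has a matroid solution, and a nonlinear code, of rate at least $1/(32k)$.*

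*Proof.* Use the $n=kq^2$ cells as slots. Consider bivariate polynomials over $\mathbb F_q$ of total degree less than $q/4$. They form a space of dimension $m=\binom{q/4+1}{2}\ge q^2/32$. Let $M_u$ be the $\mathbb F_q$-linear matroid in which $(x,a)\in S_u$ represents evaluation at $x$ and all other cells are loops. Any $q/4$ evaluations on a line determine all evaluations on that line.

For good $v$, take $T_v=R_v$. By (F1) and goodness, the data cells of $R_v$ span every line in $M_v$, so they contain a basis $Q_v$. For a parent $u$, let $E_{uv}$ consist of $q/4$ check cells of $S_u\cap R_v$. By (F2), these sets are disjoint and $E_{uv}$ spans $T_v$ in $M_u$. For every other interferer, take $E_{uv}=\emptyset$. This is a witness. Bad receivers satisfy (1) trivially.

For the nonlinear code, replace each cell by a long block of channel uses, and each field symbol by a long vector over $\mathbb F_q$. In cell $(x,a)\in S_u$, transmitter $u$ sends its evaluation at $x$ with a point-to-point channel code of one DoF. A good receiver decodes the check cells of $R_v$, in each of which it hears at most one active transmitter. It interpolates each parent's polynomial on the corresponding line, re-encodes, and subtracts the parents' signals from the data cells of $R_v$. It then decodes those cells and recovers its own polynomial. A bad receiver decodes all of $S_v$ directly. ∎

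It remains to prove that $\mathrm{LDoF}=O(\eta)$, where
$$
\eta=\frac{\log^2k}{k^2}.
$$
Fix an arbitrary real linear scheme, with its own parameters $m,n$, and fix witnesses. From now on, "slot" means one of the $n$ slots of this scheme. No relation between slots and cells is assumed.

### C. Step 3: Assigning Cells to Rows

Call a user $v$ *compatible* with a family $\mathcal A$ of words if $R_v$ meets every member of $\mathcal A$. The following lemma is proved in Appendix A.

**Lemma 3.** *Every family $\mathcal A$ of words satisfies at least one of the following.*

(i) *In each layer, at most a $2k^{-2}$ fraction of the users are compatible with $\mathcal A$.*

(ii) *There is a set $J$ of cells, at most one of which is a data cell, with two properties. First, the words $S\in\mathcal A$ with $|S\cap J|\ne1$ form an $O(\eta)$ fraction of all words. Second, in each layer, at most a $2k^{-2}$ fraction of the users are compatible with $\mathcal A$ and have $J\not\subseteq R_v$.*

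For a slot $\tau$, let $\mathcal L_\tau$ be the set of good users among the original $K_0$ that have at least $N/k^2$ copies $v$ with $\tau\in T_v$. Let $\mathcal A_\tau$ be the family of words that meet $R_v$ for every $v\in\mathcal L_\tau$. Put
$$
O_u=\{\tau:S_u\notin\mathcal A_\tau\}.
$$
If $\tau\in O_u$, then links of the second type give at least $N/k^2$ receivers $v$ with $u\in I_v$ and $\tau\in T_v$. Counting these incidences over a basis of $O_u$ gives
$$
\frac N{k^2}\,r_u(O_u)\le\sum_{v:\,u\in I_v}r_u(T_v).
$$
The sum of the right side over all $u$ is at most $NK_0n$. Therefore
$$
\sum_u r_u(O_u)\le k^2K_0n=Nn/k^2. \tag{2}
$$

Call $\tau$ *live* if $\mathcal A_\tau$ satisfies (ii), and fix a corresponding set $J_\tau$. If $\tau$ is live and $S_u\cap J_\tau$ is a single cell, call that cell the *address* of row $\tau$ of $B_u$. Let $Z_u^0\subseteq\mathbb R^m$ be the span of the rows of $B_u$ that lie in live slots but have no address. Define
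$$
T'_v=\{\tau\in T_v:\ \tau\text{ is live and }J_\tau\subseteq R_v\},\qquad
\varepsilon_v=\begin{cases}|T_v\setminus T'_v|,&v\text{ good},\\ n,&v\text{ bad}.\end{cases}
$$

Average over the users of one layer, in all copies. A row spanning $Z_u^0$ either lies in $O_u$, or has $S_u\in\mathcal A_\tau$ and $|S_u\cap J_\tau|\ne1$. By (2) and Lemma 3, the average of $\dim Z_u^0$ is $O(\eta n)$.

Next, suppose $v$ is good and $\tau\in T_v\setminus T'_v$. If the original of $v$ is not in $\mathcal L_\tau$, this happens for less than a $k^{-2}$ fraction of its copies. Otherwise $v$ is compatible with $\mathcal A_\tau$, and Lemma 3 bounds the fraction of such users by $2k^{-2}$. Including the bad users, the average of $\varepsilon_v$ is at most $4n/k^2$.

We can therefore choose one copy in which
$$
\sum_{j=1}^g\mathbb E_{v\in V_j}\big[\dim Z_v^0+\varepsilon_v\big]=O(g\eta n). \tag{3}
$$
From now on, all users belong to this copy.

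### D. Step 4: Removing the Check Rows

The next lemma is proved in Appendix B. It is the step that fails for the Reed–Muller solution.

**Lemma 4.** *Let $(W_x)_{x\in\mathbb F_q^2}$ be subspaces of a finite-dimensional real vector space, with $\sum_x\dim W_x\le n$, and let $\kappa\ge1$. There is a subspace $Z$ with $\dim Z\le n/\kappa$ such that the images $\overline W_x$ modulo $Z$ satisfy*
$$
\sum_\ell\operatorname{def}(\ell)\le\kappa n,\qquad\text{where}\quad
\operatorname{def}(\ell)=\sum_{x\in\ell}\dim\overline W_x-\dim\sum_{x\in\ell}\overline W_x.
$$

For each $u$, let $W_x$ be the span, modulo $Z_u^0$, of the rows of $B_u$ whose address is above $x$. Apply Lemma 4 with $\kappa=k^2$. We obtain $Z_u\supseteq Z_u^0$ and deficiencies $\operatorname{def}_u(\ell)$, computed modulo $Z_u$, with
$$
\dim Z_u\le\dim Z_u^0+n/k^2,\qquad \sum_\ell\operatorname{def}_u(\ell)\le k^2n. \tag{4}
$$

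Call a row a *data row* or a *check row* if its address is a cell of that kind. Let $\rho_u(X)$ be the dimension, modulo $Z_u$, of the span of the data rows of $B_u$ in the slots $X$. This is a matroid rank function on $[n]$.

**Lemma 5.** *Let $v$ be good.*

(a) *For $Y\subseteq Q_v\cap T'_v$, we have $\rho_v(Y)\ge|Y|-\dim Z_v$.*

(b) *For each parent $u=u_{i,\ell}$ of $v$,*
$$
\rho_u(T'_v)\le\rho_u(E_{uv}\cap T'_v)+\varepsilon_{uv},\qquad
\varepsilon_{uv}:=\operatorname{def}_u(\ell)+|E_{uv}\setminus T'_v|.
$$

*Proof.* For any $u$, a row of $B_u$ in a slot of $T'_v$ either vanishes modulo $Z_u$ or has an address in $S_u\cap R_v$.

For $u=v$, that address is a data cell by (F1). The rows in $Y$ are independent before taking the quotient, which proves (a).

For (b), let $F_0$ and $F_1$ be the spans modulo $Z_u$ of the data rows and check rows in $T'_v$. By (F2), their addresses lie above $\ell$. Thus $F_0$ and $F_1$ are contained in sums of the $\overline W_x$ over disjoint subsets of $\ell$, and
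$$
\dim(F_0+F_1)\ge\rho_u(T'_v)+\dim F_1-\operatorname{def}_u(\ell).
$$
On the other hand, the rows in $E_{uv}$ span all rows in $T_v$. Hence
$$
\dim(F_0+F_1)\le\rho_u(E_{uv}\cap T'_v)+\dim F_1+|E_{uv}\setminus T'_v|.
$$
Comparing the two inequalities proves (b). ∎

For $v\in V_j$, put $\Delta_v=\sum_{i<j}\sum_{\ell}\operatorname{def}_{u_{i,\ell}}(\ell)$, where the inner sum is over lines of slope $\sigma_i$. For good $v$, disjointness of the sets $E_{uv}$ gives
$$
\sum_{u\text{ parent of }v}\varepsilon_{uv}\le\Delta_v+\varepsilon_v. \tag{5}
$$
For uniform $v$, the slope $\sigma_i$ is uniform among $q/g$ values. Given that slope, each individual parent $u_{i,\ell}$ is uniform in $V_i$. By (4),
$$
\mathbb E_{v\in V_j}\Delta_v\le g\cdot\frac gq\cdot k^2n\le n/k^2. \tag{6}
$$

### E. Step 5: Counting over the Layers

Put $f_i=\mathbb E_{u\in V_i}\rho_u$. If $\tau$ is live and $J_\tau$ contains a data cell, denote that cell by $\gamma_\tau$. Then $\rho_u(\{\tau\})=1$ requires $\gamma_\tau\in S_u$, so $f_i(\{\tau\})\le1/k$. Every other slot is a loop of every $\rho_u$.

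For $0\le j\le g$, define the submodular function
$$
\Psi_j(X)=\frac{\ln k}{k}|X|+\sum_{i\le j}f_i(X^c),\qquad X\subseteq[n].
$$
Its minimizers contain only slots for which $\gamma_\tau$ is defined. We can choose minimizers
$$
\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_g.
$$
Indeed, if $X$ minimizes $\Psi_j$, then monotonicity of $f_j$ and submodularity give
$$
\begin{aligned}
\Psi_j(X\cup X_{j-1})-\Psi_j(X)&\le\Psi_{j-1}(X\cup X_{j-1})-\Psi_{j-1}(X)\\
&\le\Psi_{j-1}(X_{j-1})-\Psi_{j-1}(X\cap X_{j-1})\le0.
\end{aligned}
$$

Since single slots have $f_j$-value at most $1/k$,
$$
\Psi_j(X_j)\ge\Psi_{j-1}(X_{j-1})+f_j(X_{j-1}^c)-|X_j\setminus X_{j-1}|/k.
$$
Summing over $j$ and using $\Psi_g(X_g)\le\Psi_g([n])$ yields
$$
\sum_{j=1}^gf_j(X_{j-1}^c)\le\frac{(1+\ln k)\,n}{k}. \tag{7}
$$

The last lemma shows that each term on the left is nearly $m$. Informally, the earlier layers saturate $X_{j-1}$, so receivers in layer $j$ must obtain their symbols elsewhere.

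**Lemma 6.** *For every $j\in[g]$,*
$$
f_j(X_{j-1}^c)\ge m-\mathbb E_{v\in V_j}\big[2\varepsilon_v+\dim Z_v\big]-2n/k^2.
$$

*Proof.* Write $X=X_{j-1}$. For every $X'\subseteq X$, comparing $X$ with $X\setminus X'$ in $\Psi_{j-1}$ gives
$$
\sum_{i<j}\mathbb E_{u\in V_i}\big[\rho_u(X^c\cup X')-\rho_u(X^c)\big]\ge\frac{\ln k}{k}|X'|.
$$
We use two theorems of Edmonds [17, Chs. 40 and 44]. The polymatroid of a sum of rank functions is the Minkowski sum of their polymatroids. The polymatroid of a matroid is the convex hull of its independent sets. Together they give random sets $Y_u\subseteq X$, each independent in the contraction of $\rho_u$ by $X^c$, such that
$$
\sum_{i<j}p_i(\tau)=\frac{\ln k}{k}\quad(\tau\in X),\qquad
p_i(\tau):=\mathbb E_{u\in V_i}\Pr[\tau\in Y_u].
$$
Draw the sets $Y_u$ independently, and independently choose a uniform $v\in V_j$. Let $\xi_v$ count the slots $\tau\in X$ such that $\gamma_\tau\in S_v$ but $\tau\notin Y_u$ for every parent $u$ of $v$.

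Fix $\tau\in X$, and let $\gamma_\tau$ lie above $x$. The event $\gamma_\tau\in S_v$ has probability $1/k$. Condition on this event and on all the slopes. Let $\ell_i$ be the line through $x$ with slope $\sigma_i$. The slopes are distinct, so these lines meet only at $x$. The parents $u_{i,\ell_i}$, $i<j$, are therefore independent, and each is uniform among the users of $V_i$ whose word contains $\gamma_\tau$. Since $\tau\in Y_u$ requires $\gamma_\tau\in S_u$, the $i$th of these parents has $\tau\in Y_u$ with probability $kp_i(\tau)$. Hence
$$
\mathbb E\,\xi_v\le\frac1k\sum_{\tau\in X}\prod_{i<j}\big(1-kp_i(\tau)\big)\le n/k^2. \tag{8}
$$

Now let $v$ be good and let $u$ be a parent. By the independence of $Y_u$ in the contraction, and then by Lemma 5(b),
$$
|Y_u\cap T'_v|\le\rho_u(T'_v)-\rho_u(T'_v\setminus X)\le|E_{uv}\cap T'_v\cap X|+\varepsilon_{uv}.
$$
Every $\tau\in T'_v\cap X$ has $\gamma_\tau\in R_v$, and hence $\gamma_\tau\in S_v$ by (F1). So the parents' sets $Y_u$ cover all but at most $\xi_v$ of these slots. Sum the last display over the parents. Using (5) and the disjointness of the witness, we get
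$$
|T'_v\cap X|-\xi_v\le|T'_v\cap X|-|Q_v\cap T'_v\cap X|+\Delta_v+\varepsilon_v.
$$
Since $|Q_v\cap T'_v|\ge m-\varepsilon_v$, Lemma 5(a), applied to $(Q_v\cap T'_v)\setminus X$, gives
$$
\rho_v(X^c)\ge m-2\varepsilon_v-\dim Z_v-\Delta_v-\xi_v.
$$
This also holds for bad $v$, because then $\varepsilon_v=n$. Take expectations and use (6) and (8). ∎

Summing Lemma 6 over $j$, and applying (3), (4) and (7), we obtain
$$
gm\le\frac{(1+\ln k)\,n}{k}+O(g\eta n).
$$
As $g=k/8$, this gives $m/n=O(\log^2k/k^2)$ for every linear scheme. Together with Lemma 2 and the choice of $k$, it proves Theorem 1(b). ∎

## IV. Application to Retransmission Schemes

In the network above, later layers are much larger than earlier ones. Each receiver has few parents, but a transmitter can be a parent of enormously many receivers. We now show that retransmission does better whenever the demand on each transmitter is bounded. The proof of Theorem 2 then partitions the users into groups with this property.

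### A. Serving Half of the Users

**Lemma 7.** *Suppose a network has a matroid solution of rate $d=m/n$. Then every nonempty $V'\subseteq V$ has a subset $V''$, with $|V''|>|V'|/2$, whose users simultaneously achieve rate $d^{3/2}/48$ by retransmission while all other users are silent.*

*Proof.* Fix witnesses and put
$$
w_u(X)=\sum_{v\in V':\,u\in I_v}|E_{uv}\cap X|.
$$
We have $\sum_{u\in V'}w_u([n])\le n|V'|$. So the set $V''$ of users $u\in V'$ with $w_u([n])\le2n$ contains more than half of $V'$. From now on, consider only these users, and restrict the sum defining $w_u$ to $v\in V''$. Choose an even integer $p$ with $4/\sqrt d\le p\le6/\sqrt d$.

*Removing heavily demanded symbols.* Let $F_u$ maximize $w_u(F)-(p^2/4)r_u(F)$ over $F\subseteq[n]$. Comparison with $\emptyset$ gives $r_u(F_u)\le8n/p^2\le m/2$. Put
$$
r'_u(X)=r_u(X\cup F_u)-r_u(F_u).
$$
Comparison with $X\cup F_u$ gives $w_u(X\setminus F_u)\le(p^2/4)r'_u(X)$.

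Replace $Q_u$ and each $E_{uv}$ by a maximal $r'_u$-independent subset, and recompute $w_u$. The new sets avoid $F_u$, and $|E_{uv}|=r'_u(T_v)$. Thus, for every slot $\tau$ and every link $u\in I_v$,
$$
|Q_u|\ge\frac m2,\qquad |Q_u\cap Q_v|\le|E_{uv}|,\qquad
w_u(\{\tau\})\le\frac{p^2}4,\qquad w_u(T_v)\le\frac{p^2}4|E_{uv}|. \tag{9}
$$

*Thinning the witnesses.* Use new slots $(\tau,\omega,a)\in[n]\times[p^2]^{V''}\times\{1,2\}$. For a set $A$ of new slots, let $\|A\|$ be its size divided by the number of values of $\omega$. Define
$$
\begin{aligned}
Q_v^*&=\{(\tau,\omega,1):\tau\in Q_v,\ \omega_v\le p/2\},\\
T_v^*&=Q_v^*\cup\{(\tau,\omega,2):\tau\in T_v,\ \omega_v=1\},\\
E_{uv}^*&=\{(\tau,\omega,2):\tau\in E_{uv},\ \omega_v=1,\ \omega_{v'}\ne1\text{ for all }v'\ne v\text{ with }\tau\in E_{uv'}\}.
\end{aligned}
$$
The sets $E_{uv}^*$ are disjoint as $v$ varies with $u$ fixed, and also as $u$ varies with $v$ fixed. Put
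$$
D_{uv}=T_v^*\cap\Big(Q_u^*\cup\bigcup_{v'\ne v}E_{uv'}^*\Big).
$$
By (9),
$$
\|D_{uv}\|\le\frac{|Q_u\cap Q_v|}{4p^2}+\frac{w_u(T_v)}{p^4}\le\frac{|E_{uv}|}{2p^2},
\qquad
\|E_{uv}^*\|\ge\frac{3|E_{uv}|}{4p^2}.
$$
We can therefore choose injections $\phi_{uv}:D_{uv}\to E_{uv}^*$.

*The scheme.* For each $u$, draw an arc from every $y\in D_{uv}$ to $\phi_{uv}(y)$, for all $v$. Each slot has at most one entering arc, and slots in $Q_u^*$ have none. Transmitter $u$ sends a different symbol in each slot of $Q_u^*$. It repeats that symbol in every slot reachable from there, and is silent elsewhere. No slot is assigned two symbols.

A slot of $T_v^*$ in which $u\in I_v$ is active lies in $E_{uv}^*$ or in $D_{uv}$. In the second case, the same symbol is sent in a slot of $E_{uv}^*$. Hence $E_{uv}^*$ spans $T_v^*$ in the row matroid of $u$, and the starred sets form a witness. This remains so after discarding symbols to equalize the users' rates. By Lemma 1, every user decodes at rate at least
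$$
\min_v\frac{\|Q_v^*\|}{2n}\ge\frac d{8p}\ge\frac{d^{3/2}}{48}. \qquad ∎
$$

### B. Serving All Users

*Proof of Theorem 2.* Apply Lemma 7 repeatedly to the users not yet served. This partitions $V$ into at most $\log(2K)$ groups. Time-share equally among the groups, and let $d$ tend to $\mathrm{MB}$. ∎

**Remark 2.** By Theorem 2, any network satisfying the two inequalities in Theorem 1(b) has
$$
\log K=\Omega\big(d^{-1/2}/\log^2(1/d)\big).
$$

**Remark 3.** Multiplying the square of the bound in Theorem 2 by the time-division bound $\mathrm{LDoF}\ge1/K$ shows that every $K$-user network has
$$
\mathrm{MB}/\mathrm{LDoF}\le K^{1/3}\big(48\log(2K)\big)^{2/3}.
$$
Retransmission alone achieves this ratio. By contrast, interference avoidance loses a factor of at least $\sqrt K/2$ in Example 1.

## V. Conclusion

For i.i.d. time-varying channels, we determined the worst-case relation between the matroid bound and the linear symmetric DoF, up to a squared logarithm. A bound of $d$ guarantees order $d^2$, and the exponent 2 cannot be improved. We also showed that retransmission guarantees order $d^{3/2}/\log K$. We have not determined whether the logarithmic factor in Theorem 1(b) can be removed, or whether the exponent $3/2$ is optimal when $K$ is polynomial in $1/d$.

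## Appendix A: Proof of Lemma 3

We use the spread lemma of [11], in the form due to Tao that is stated in [12, Thm. 4]. Its case of sampling probability $1/2$ gives the following.

> Let $\nu$ be a positive integer and $\beta=2^{11}\nu$. Let $\mathcal F$ be a nonempty family of sets of size at most $s$, such that every set $C$ is contained in at most a $\beta^{-|C|}$ fraction of the members. Then a uniformly random subset of the ground set contains a member of $\mathcal F$ with probability at least $1-2^{-\nu}s$.

Take $\nu=15\log k$ and $s=q^2$. Then $2^{-\nu}s=k^{-3}$ and $\beta<k$.

**A coupling.** Let $v$ be uniform in $V_j$. The set $R_v$ is contained in the set $R_v^+$ obtained by dropping the cleanliness conditions. The parts of $R_v^+$ above different points are independent. Each has size at most $g=k/8$ and is uniform given its size.

Let $H$ be a uniformly random set of cells. Above any point, it has fewer than $k/8$ cells with probability at most $e^{-k/4}$. When it has enough cells, we can sample the corresponding part of $R_v^+$ uniformly inside it. This gives a coupling with
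$$
\Pr[R_v\not\subseteq H]\le q^2e^{-k/4}\le k^{-3}. \tag{10}
$$

**Constructing $J$.** Start with $J=\emptyset$, and let $\mathcal A_J=\{S\in\mathcal A:S\cap J=\emptyset\}$. Suppose $\mathcal A_J$ contains more than a $(\beta/k)^2$ fraction of all words. Choose an inclusion-maximal set $C$ contained in at least a $\beta^{-|C|}$ fraction of $\mathcal A_J$. Such a set exists because $\emptyset$ qualifies, and it is disjoint from $J$. At most a $k^{-|C|}$ fraction of all words contain $C$, so
$$
k^{-|C|}>\beta^{-|C|}(\beta/k)^2.
$$
Hence $|C|\le1$.

By maximality, the family $\{S\setminus C:C\subseteq S\in\mathcal A_J\}$ satisfies the hypothesis of the spread lemma. If $v$ is compatible with $\mathcal A$ and $R_v\cap C=\emptyset$, then $R_v$ meets every member of this family. Applying the spread lemma to the complement of $H$, and using (10), gives
$$
\Pr[v\text{ is compatible and }R_v\cap C=\emptyset]\le2k^{-3} \tag{11}
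$$
in every layer. If $C=\emptyset$, conclusion (i) follows. Otherwise add the cell of $C$ to $J$ and repeat. Stop as soon as $|J|=3\log k$, or $J$ contains two data cells, or $\mathcal A_J$ contains at most a $(\beta/k)^2$ fraction of all words.

At the end, (11) gives
$$
\Pr[v\text{ is compatible and }J\not\subseteq R_v]\le2|J|k^{-3}\le k^{-2}.
$$
If $|J|=3\log k$, then (10) gives $\Pr[J\subseteq R_v]\le2k^{-3}$. If $J$ contains two data cells, then (F1) gives $\Pr[J\subseteq R_v]\le k^{-2}$. In both cases (i) holds.

In the remaining case, the members of $\mathcal A$ missing $J$ form at most a $(\beta/k)^2$ fraction of all words. The words meeting $J$ at least twice form at most a $|J|^2/k^2$ fraction. Both fractions are $O(\eta)$, so (ii) holds. ∎

## Appendix B: Proof of Lemma 4

Choose $Z$ to maximize $\sum_x\dim(W_x\cap Z)-\kappa\dim Z$. Comparison with the zero subspace gives $\dim Z\le n/\kappa$. Comparison with subspaces containing $Z$ gives
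$$
\sum_x\dim(\overline W_x\cap Y)\le\kappa\dim Y \tag{12}
$$
for every subspace $Y$ of the quotient. Identify the quotient with $\mathbb R^w$, where we may assume $w\ge1$, and discard the zero subspaces $\overline W_x$.

Let the columns of $A_x$ be a basis of $\overline W_x$. For positive definite $G$, put
$$
\Phi(G)=\sum_x\ln\det(A_x^{\mathsf T}GA_x)-(\kappa+1)\ln\det G+\operatorname{tr}G.
$$

**The minimum of $\Phi$ is attained.** Write $G=O\operatorname{diag}(\lambda_1,\dots,\lambda_w)O^{\mathsf T}$, with $O$ orthogonal and $\lambda_1\le\dots\le\lambda_w$. Call a tuple of sets $L_x\subseteq[w]$ *admissible* if $|L_x|=\dim\overline W_x$ and
$$
\sum_x|L_x\cap[i]|\le\kappa i\qquad\text{for all }i.
$$
Choose a row basis $L_x$ of $O^{\mathsf T}A_x$ greedily, starting from the last row. Then $|L_x\cap[i]|=\dim(\overline W_x\cap Y_i)$, where $Y_i$ is spanned by the first $i$ columns of $O$. By (12), this tuple is admissible. Therefore
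$$
\max_{(L_x)\text{ admissible}}\ \prod_x\det\big((O^{\mathsf T}A_x)_{L_x}\big)^2
$$
is a positive continuous function of $O$. By compactness it is at least some $c>0$.

Take a maximizing tuple, and put $a_i=|\{x:i\in L_x\}|$. The Cauchy–Binet formula gives
$$
\Phi(G)\ge\ln c+\sum_i\big[(a_i-\kappa-1)\ln\lambda_i+\lambda_i\big].
$$
The partial sums of $\kappa-a_i$ are nonnegative, and $\ln(1/\lambda_i)$ is nonincreasing in $i$. Summation by parts over the indices with $\lambda_i<1$ therefore yields
$$
\Phi(G)\ge\ln c+\sum_{\lambda_i<1}\ln(1/\lambda_i)+\sum_{\lambda_i\ge1}\big[\lambda_i-(\kappa+1)\ln\lambda_i\big].
$$
The right side tends to infinity if any eigenvalue tends to zero or infinity. So $\Phi$ has a minimizer $G$.

**Bounding the deficiencies.** At the minimizer,
$$
\sum_xA_x(A_x^{\mathsf T}GA_x)^{-1}A_x^{\mathsf T}-(\kappa+1)G^{-1}+I=0.
$$
Let $P_x$ be the orthogonal projection onto $G^{1/2}\overline W_x$. Multiplying by $G^{1/2}$ on both sides gives $\sum_xP_x=(\kappa+1)I-G\preceq(\kappa+1)I$. Hence
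$$
\sum_{x\ne y}\operatorname{tr}(P_xP_y)=\operatorname{tr}\Big[\Big(\sum_xP_x\Big)^2\Big]-\sum_x\operatorname{tr}P_x\le\kappa n. \tag{13}
$$

For a line $\ell$, concatenate orthonormal bases of the spaces $G^{1/2}\overline W_x$, $x\in\ell$. Their Gram matrix is $I+\Gamma$, where $\Gamma$ has zero diagonal blocks, and its kernel has dimension $\operatorname{def}(\ell)$. Thus $-1$ is an eigenvalue of $\Gamma$ with that multiplicity, and
$$
\operatorname{def}(\ell)\le\|\Gamma\|_F^2=\sum_{x,y\in\ell,\ x\ne y}\operatorname{tr}(P_xP_y).
$$
Two distinct points lie on at most one line, and every term in (13) is nonnegative. Summing over the lines completes the proof. ∎
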